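# Narrow Quantum Convolutional Neural Networks Can Hide Tables of Discrete Logarithms in Their Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly initialized Quantum Convolutional Neural Networks (QCNNs) can be simulated classically once their input has been measured. We ask whether a better data acquisition phase could extend this guarantee to all parameter values. We consider one-dimensional tracing out QCNNs on $n$ qubits whose wires carry $w$ qubits, with $w$ between a large absolute constant and about $\log n$. On product inputs, these networks can be evaluated in time $2^{O(w)}n$. We construct an efficiently preparable input state whose landscape reveals, at constant precision, a table of $n^{\Theta(w)}$ finite-field discrete logarithms. This gives conditional lower bounds on every classical surrogate, whatever resources went into building it. If the number field sieve is optimal among non-uniform circuits up to the constant in its exponent, polynomial-size surrogates are impossible for $w=\omega(\log n/\log\log n)$. Under the less standard assumption that such tables cannot be greatly compressed, surrogates need size $n^{\Omega(w)-O(1)}$, which is superpolynomial for any growing width. These are worst-case bounds. They do not cover single-qubit wires, and they do not show that training visits the hard parameters.

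## I. Introduction

QCNNs [1] have logarithmic depth and avoid barren plateaus on suitable inputs [2]. They have therefore become a test case for the proposal that such models can be simulated classically after an initial quantum data acquisition phase [3]. For random parameters, this follows from truncating the observable to low bodyness [4]. Bermejo *et al.* [5] went further and trained low-bodyness surrogates on classical shadows, matching full QCNNs on the standard benchmarks. Later work has examined the cost of these surrogates [6] and their performance on other physical models [7].

The rigorous part of this picture is an average over parameters. Since tensor networks already handle product inputs, Ref. [5] singles out inputs with no simple classical representation as the case of interest. This suggests the strongest possible improvement of its results: *Given unlimited access to the input state, can one always build a small classical surrogate for the entire landscape of a QCNN?*

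There are reasons to expect so. Single-copy measurements cannot efficiently learn all Pauli strings [8], but this is a limitation of the acquisition protocol. Every state has a polynomial-size classical description from which any Pauli expectation value can be retrieved, to constant error, in polynomial time [9, Corollary 12]. This settles the question for Clifford QCNNs. For general gates, shadow tomography still provides a short description, though with no efficient decoder [10].

Existing hardness results do not answer the question. Those of Refs. [11–13] place a hard computation in the circuit, which is then hard even on product inputs. In a tree with $w$-qubit wires, this approach cannot give a bound above $2^{O(w)}n$. Other separations concern sampling from many-outcome measurements [14], or general circuits together with an efficient acquisition phase [15].

In this work we give a conditional negative answer. With one fixed entangled input, a tree with $w$-qubit wires can do arithmetic on numbers of $\Theta(w\log n)$ bits. We use the extra factor of $\log n$ to store $n^{\Theta(w)}$ discrete logarithms in its landscape, for any $w$ between an absolute constant and about $\log n$. The construction is unconditional. Under the assumptions of Section IV, it rules out polynomial-size surrogates for networks that take only $n^{1+o(1)}$ time to evaluate on product states.

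## II. Framework

### A. Tree QCNNs of width $w$

Arrange $n=w2^L$ qubits on a line, in groups of $w$ called wires. Each of the $L$ convolutional layers applies an arbitrary unitary to each of the disjoint pairs of neighboring wires. The following pooling layer traces out one wire from every pair. The landscape of an input $\rho$ is
$$f_\rho(\boldsymbol\theta)=\mathrm{Tr}[\Phi_{\boldsymbol\theta}(\rho)Z_1],$$
where $\boldsymbol\theta$ lists the gates and $\Phi_{\boldsymbol\theta}$ is the resulting channel. The case $w=1$ is the architecture analyzed in Appendix A of Ref. [5]. Each gate decomposes into $2^{O(w)}$ nearest-neighbor two-qubit gates, so constant width gives convolutional layers of constant depth.

We assume $w\le L$ throughout, so that $\boldsymbol\theta$ takes $n^{O(1)}$ bits to write down with negligible rounding error. The Heisenberg-evolved observable is a tree tensor network of bond dimension $4^w$. For product inputs, passing density matrices up the tree computes $f_\rho$ in $2^{O(w)}n$ arithmetic operations. Unmarked logarithms are in base two, and implicit constants never depend on $w$.

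### B. Classical surrogates

We adopt a deliberately generous notion of simulability.

**Definition 1 (Surrogate).** A surrogate of size $T$ for $\rho$ is a distribution over Boolean circuits with at most $T$ gates such that, for each input $\boldsymbol\theta$, the output is within $1/2$ of $f_\rho(\boldsymbol\theta)$ with probability at least $2/3$.

The distribution may depend on $\rho$ in any way. Its designer may know the preparation circuit, measure any number of copies jointly, and compute for any length of time. Only the stored classical data and the later evaluation are charged.

## III. Hiding a table in the landscape

### A. Discrete logarithms from a fixed input

Let $q$ be prime, let $P\in\mathbb F_q[t]$ be monic and irreducible of degree $k$, and let $g$ generate the multiplicative group of $\mathbb F=\mathbb F_q[t]/(P)$. By the *table* of $\mathbb F$ we mean the function $a\mapsto\log_g a$ on nonzero polynomials of degree at most one.

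**Result 1 (Informal).** *There is a constant $c>0$ with the following property. For sufficiently large $w\le L$, and any field with $q\le n^{cw}$ and $2\le k\le\min(n^c,q-1)$, there is an efficiently preparable $n$-qubit state whose landscape encodes the table, apart from the multiples of $k$ polynomials. Each entry can be read from constant-precision evaluations at efficiently computable parameters.*

The formal version is Theorem 1 in Appendix A. Its starting point is well known. If $\chi$ is a multiplicative character, then $\sum_x\chi(x)|x\rangle$ is an eigenstate of multiplication by $a$, with an eigenvalue determined by $\log_g a$. This idea comes from Kitaev's phase estimation [16], and van Dam used it to compute logarithms from a preprocessed state [17]. Our contribution is to measure this eigenvalue with a narrow tree.

### B. Passing a wide number through narrow wires

We prepare a branch bit $\beta$ in superposition. The configurations $(\beta=0,x)$ and $(\beta=1,ax)$ interfere if they leave identical strings in the traced-out qubits. The difficulty is that multiplication by $a$ moves $\Theta(w\log n)$ bits across the register, while a wire holds only $w$.

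We therefore store $x$ as a sum of random shares, and store each share many times. A sum can be changed by altering just one share, and a repeated share can be read at any of its copies. By doubling the number of shares and making a constant number of copies, we move one more digit of $\Theta(w)$ bits without widening the wires. After $\Theta(\log n)$ rounds the whole number has been moved.

The alternation of sums and copies is borrowed from Bacon–Shor codes [18]. We also use redundant-digit addition [19] and Zalka's coset representation of residues [20].

## IV. Lower bounds for classical surrogates

Result 1 converts surrogates into number-theoretic algorithms.

**Result 2.** *A surrogate of size $T$ for the state of Result 1 yields a Boolean circuit of size $n^{O(1)}T$ that computes the whole table.*

To obtain lower bounds we need a hardness assumption, and we consider two.

**Assumption 1.** There is $\delta>0$ such that, for all large $b$ and all $2\le k\le\sqrt b$, some field of degree $k$ with $b$-bit characteristic requires circuits of size $2^{\delta(kb)^{1/3}(\log kb)^{2/3}}$ to compute arbitrary discrete logarithms.

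This is the scaling of the number field sieve in these fields [21], and of known methods for individual logarithms after precomputation [22]. The assumption allows any fixed improvement of the constant in the exponent.

**Assumption 2.** There is $\delta>0$ such that, for all large $b$, some field of degree $2\le k\le b^3$ with $b$-bit characteristic $q$ requires circuits of size $q^\delta$ to compute its table.

This assumption is less standard, and we introduce it here. It says that a lookup table is optimal up to a fixed power. For $k=b^3$, the index calculus methods we know of [21, 23, 24] all have cost at least $q^{\Omega(1)}$.

**Result 3.** *Let $w\le L$ be at least a large absolute constant, and let $n$ be large.*

*(a) Under Assumption 1, there is an efficiently preparable input for which every surrogate has size*
$$T\ge 2^{\Omega(\sqrt{w\log n\,\log\log n})}\,n^{-O(1)}.$$

*(b) Under Assumption 2, there is such an input for which $T\ge n^{\Omega(w)-O(1)}$.*

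Both results are proved in Appendix B. Part (a) is superpolynomial for $w=\omega(\log n/\log\log n)$. This range includes widths $o(\log n)$, for which product inputs take time $n^{1+o(1)}$.

Part (b) is superpolynomial for every $w=\omega(1)$. It also constrains ordinary logarithmic-depth networks. Under Assumption 2, for every $K$ there is a QCNN with constant-depth convolutional layers that takes linear time on product inputs, yet has no surrogate of size $n^K$ on some other input.

## V. Discussion

Under either assumption, no improvement in data acquisition can give whole-landscape surrogates of size polynomial in $n$ and the bond dimension. In particular, the rapid retrieval available for Pauli observables [9] does not extend to tree tensor network observables. The same bounds apply to measurement-based QCNNs of equal width, which may simply ignore their outcomes.

Our results are consistent with Refs. [4, 5]. The hard parameters are highly atypical, and the measured observable flips many copies of the branch bit at once. The input state is designed for the purpose, and we make no claim about physical datasets or about where an optimizer goes. Some assumption is also unavoidable at present, since an unconditional superpolynomial bound would separate efficient quantum computation from polynomial-size classical circuits.

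Two questions remain. At each fixed width our lower bound is only polynomial, so it is open whether every input has a surrogate of size $n^{O(w)}$, even for $w=1$. It is also open whether training from a random initialization can reach parameters that are hard in this sense.

## Appendix A: Proof of Result 1

Put $m=\lceil k\log q\rceil$. For $0\le j<m$, define $\chi_j(0)=0$ and
$$\chi_j(x)=\exp\!\left(2\pi i\,\frac{2^j\log_g x}{q^k-1}\right),\qquad x\neq0 .$$

**Theorem 1.** *There are absolute constants $c>0$ and $w_0$ such that the following holds. Let $w_0\le w\le L$, $n=w2^L$, $2\le k<q$, $k\le n^c$ and $q\le n^{cw}$. There is an $n$-qubit state $\Psi$, depending only on $(w,L,q,P,g)$, with two properties.*

1. *It can be prepared to exponentially small error in quantum time $n^{O(1)}$.*
2. *Given $j<m$, an angle $\varphi$, and a polynomial $a$ of degree at most one that vanishes nowhere on $\{1,\dots,k\}$, a classical algorithm computes in time $n^{O(1)}$ parameters $\boldsymbol\theta$ such that*
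$$\left|f_\Psi(\boldsymbol\theta)-\mathrm{Re}\big(e^{-i\varphi}\chi_j(a)\big)\right|\le 0.01 .$$

### 1. Records and readers

Let $u=\lfloor w/12\rfloor\ge4$ and $B=2^u$. A *digit* is an element of $[B]=\{0,\dots,B-1\}$.

A *system* consists of a configuration space $\Omega=[B]^V$ and a permutation $\mathrm{Rec}_{\beta,r}$ of $\Omega$ for each branch bit $\beta\in\{0,1\}$ and *control* digit $r\in[B]$. We call $\hat\omega=\mathrm{Rec}_{\beta,r}(\omega)$ the *record*. A quantity is *public* if it is a function of the record alone, with no further dependence on $\beta$ or $r$. A *probe* is a public integer in $[0,2B]$.

A *reader* for a probe $z$ is a binary tree with the following properties.

- Each leaf holds a copy of $(\beta,r)$ or of one digit of $\omega$. The shape of the tree and this assignment form its *layout*.
- Each internal node maps its two incoming messages to one outgoing message and one discarded string. This map is injective on the inputs that can occur, and each of these strings has at most $w$ bits.
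- Every discarded string is public, and the root sends $(\beta,r,z)$.

An injective partial map extends to a permutation of the $2w$-bit strings. After padding with zeros and idle subtrees, a reader of depth at most $D$ is therefore a width-$w$ QCNN with $D$ layers. No message or discarded string below exceeds $1+2u+6(u+2)\le w$ bits.

Two readers for the same system can be *joined* at a new node, which keeps one copy of $(\beta,r)$. The node either forwards both probes, or discards them and forwards a probe computed from them. This is injective because the two copies of $(\beta,r)$ agree.

**Lemma 1.** *Suppose every record digit $\hat\omega_i$ has a reader of depth $D$. For $\kappa_1,\dots,\kappa_V\in\mathbb F_q$, every base-$B$ digit of $\left(\sum_i\kappa_i\hat\omega_i\right)\bmod q$ has a reader of depth $D+O(\log(Vu\log q))$ whose layout does not depend on the $\kappa_i$.*

*Proof.* Integer multiplication, iterated addition and division with remainder have fan-in-two Boolean formulas of logarithmic depth, constructible in polynomial time [25]. Compose them to express each of the $u$ required bits in terms of the bits of the $\hat\omega_i$ and $\kappa_i$.

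Replace each formula leaf that reads a bit of $\hat\omega_i$ by a separate reader for $\hat\omega_i$. Replace every other leaf by a copy of $(\beta,r)$, and build its constant value into the gate above it. Join these trees along the formulas, and collect the $u$ bits with $\lceil\log u\rceil$ more layers. ∎

### 2. Adding a wide public number

Take a complete binary tree of height $R$, called the *sharing tree* to distinguish it from the QCNN. Attach to each leaf $\sigma$ a system with a public integer $0\le N_\sigma<q$.

We recursively define a system and a public integer at each internal node $\nu$, whose children are $\nu0$ and $\nu1$. A configuration is $(\omega_0,\omega_1,s_\nu)$, where $\omega_0,\omega_1$ are configurations of the children and $s_\nu$ is a new digit, the *pivot*. Its record is
$$\left(\mathrm{Rec}^{\nu0}_{\beta,s_\nu}(\omega_0),\ \mathrm{Rec}^{\nu1}_{\beta,r}(\omega_1),\ \hat s_\nu\right),$$
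where
$$\hat s_\nu=\begin{cases}(s_\nu+N_{\nu0}+N_{\nu1})\bmod B,&\beta=0,\\ s_\nu,&\beta=1,\end{cases}
\qquad
N_\nu=\left\lceil\frac{N_{\nu0}+N_{\nu1}-\hat s_\nu}{B}\right\rceil .$$
Given $(\beta,r)$, the record determines $s_\nu$ and then $\omega_0,\omega_1$, so this map is a permutation. Unfolding the recursion, $s_\nu$ is the control of the rightmost leaf below $\nu0$. The external control $r$ goes to the rightmost leaf of the whole tree.

Let $h(\nu)$ be the height of $\nu$, and put $U(s)=\sum_\nu B^{h(\nu)-1}s_\nu$, summed over internal nodes.

**Lemma 2.** *(a) Suppose that at each leaf, all record digits and all base-$B$ digits of $N_\sigma$ have readers of depth $D$. Then all record digits of the root system have readers of depth $D+3R$, with layouts determined by those at the leaves.*

*(b) There is a set of pivot assignments, depending only on $B,R,q$ and of density at least $1-2^Rq/B^R$, on which branch $\beta=0$ satisfies*
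$$U(\hat s)-U(s)=\sum_\sigma N_\sigma. \tag{A1}$$

*Proof.* (a) We write $N_\nu=\sum_{j\ge0}z_\nu[j]B^j$ with probes $z_\nu[j]$, starting from the ordinary digits at the leaves. The digit
$$s^\circ_\nu=\big(\hat s_\nu-z_{\nu0}[0]-z_{\nu1}[0]\big)\bmod B$$
is public, and $N_\nu=\lfloor(N_{\nu0}+N_{\nu1}+s^\circ_\nu)/B\rfloor$. Set
$$y[j]=z_{\nu0}[j]+z_{\nu1}[j]+s^\circ_\nu\,\delta_{j0},\qquad z_\nu[j]=\lfloor y[j]/B\rfloor+\big(y[j+1]\bmod B\big).$$
Then $\sum_jz_\nu[j]B^j=\big(\sum_jy[j]B^j-(y[0]\bmod B)\big)/B=N_\nu$. Since $y[j]<5B$, we have $z_\nu[j]\le B+3\le2B$.

We show by induction that every $z_\nu[j]$ and every record digit at $\nu$ has a reader of depth $D+3h(\nu)$. To read $z_\nu[j]$, take readers for $z[0]$, $z[j]$ and $z[j+1]$ of each child, and join each triple in two layers. A final node receives $(\beta,s_\nu)$ and three probes from the left, and $(\beta,r)$ and three probes from the right. It computes $\hat s_\nu$, $s^\circ_\nu$ and $z_\nu[j]$, sends $(\beta,r,z_\nu[j])$, and discards the six probes and $\hat s_\nu$.

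The discarded values are public. Together with $\beta$ they determine $s_\nu$, so the node is injective. The same construction can send $\hat s_\nu$ instead. It can also forward a record digit of a child, by using that digit's reader in place of the one for $z[j]$.

(b) In branch $0$ we have $N_{\nu0}+N_{\nu1}+s_\nu=BN_\nu+\hat s_\nu$. Multiplying by $B^{h(\nu)-1}$ and summing over $\nu$ gives
$$\sum_\sigma N_\sigma+U(s)=B^RN_{\rm root}+U(\hat s).$$
It thus suffices that $N_{\rm root}=0$.

Define $N^*_\sigma=q$ and $N^*_\nu=\lfloor(N^*_{\nu0}+N^*_{\nu1}+s_\nu)/B\rfloor$. These integers depend only on the pivots, and $0\le N_\nu\le N_\nu^*$ by monotonicity. For an integer $N$ and a uniform digit $s$, the mean of $\lfloor(N+s)/B\rfloor$ is $N/B$. Independent uniform pivots therefore give $\mathbb E N^*_{\rm root}=2^Rq/B^R$. By Markov's inequality, the set $\{N^*_{\rm root}=0\}$ has the required density. ∎

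### 3. Blocks that carry a matrix

**Definition 2 (Block).** A block of dimension $d$ consists of sets $\mathcal G\subseteq\mathcal S\subseteq\Omega=[B]^V$ and a map $\mathrm{val}:\Omega\to\mathbb F_q^d$ that is uniformly distributed on $\mathcal S$. Its *error* is $1-|\mathcal G|/|\mathcal S|$.

The block *carries* an invertible matrix $M$ at depth $D$ if, for all *offsets* $\gamma_0,\gamma_1:[B]\to\mathbb F_q^d$, there are a system on $\Omega$ and a linear combination $J$ of its record digits, with coefficients in $\mathbb F_q^d$, such that:

1. Every record digit has a reader of depth at most $D$, with a layout fixed by the block and independent of $M,\gamma_0,\gamma_1$.
2. Whenever $\omega\in\mathcal G$ and $\mathrm{Rec}_{0,r}(\omega)=\mathrm{Rec}_{1,r'}(\omega')$, we have $\omega'\in\mathcal S$ and
$$M\,\mathrm{val}(\omega)+\gamma_0(r)=J=\mathrm{val}(\omega')+\gamma_1(r'). \tag{A2}$$

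The offsets will allow blocks to be nested. Because layouts are fixed, only the gates change with $M$, and one input state can serve all the matrices.

**Lemma 3.** *Let $H\ge3$ be an integer with $Hq\le B^\ell$. There is a block of dimension one, with $\ell$ digits and error $2/H$, that carries $M=1$ at depth $\ell$.*

*Proof.* View a configuration as an integer $X\in[0,B^\ell)$. Take $\mathcal S=[0,Hq)$, $\mathcal G=[q,(H-1)q)$ and $\mathrm{val}(X)=X\bmod q$. Lift the offsets to $[0,q)$, and define the record $I$ and the function $J$ by
$$I=\big(X+\gamma_\beta(r)\big)\bmod B^\ell,\qquad J=I\bmod q .$$
For $X\in\mathcal G$ there is no wraparound, and $X'=X+\gamma_0(r)-\gamma_1(r')$ lies in $\mathcal S$. This proves (A2).

The reader is a chain that starts from $(\beta,r)$ and absorbs the digits $X_0,X_1,\dots$, least significant first. Consider the public set
$$A_j=\left\{(\tilde\beta,\tilde r):\ \big(\gamma_{\tilde\beta}(\tilde r)\bmod B^j\big)>\big(I\bmod B^j\big)\right\}.$$
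For fixed offsets, the possible sets $A_j$ are nested. Hence $A_j$ is determined by the probe $|A_j|\le2B$, which we keep in the message, starting from $A_0=\emptyset$.

The carry into position $j$ equals one exactly when $(\beta,r)\in A_j$. The node absorbing $X_j$ can therefore compute the digit $I_j$. Comparing leading digits shows that $I_j$ and $A_j$ determine $A_{j+1}$. The node discards the public pair $(I_j,|A_j|)$ and forwards $(\beta,r,|A_{j+1}|)$, along with the requested digit once it is known. It is injective because $X_j$ can be recovered from $\beta,r,I_j,A_j$. The last node omits $|A_\ell|$. ∎

The Cartesian product of $k$ blocks, with common $(\beta,r)$, carries the direct sum of their matrices at the same depth. Its error is at most the sum of their errors. The next lemma is the main step.

**Lemma 4.** *Given $R\ge1$ and a block with $V$ digits and error $\varepsilon$, there is a new block with at most $2^R(V+1)$ digits and error at most $2^R(\varepsilon+q/B^R)$ with the following property. If the old block carries $M_0$ at depth $D$, then the new one carries every invertible $M$ with $\mathrm{rank}(M-M_0)\le1$ at depth $D+3R+O(\log(Vu\log q))$.*

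*Proof.* Place a copy of the old block at each leaf of a sharing tree of height $R$, and add the pivots. The new value is the sum of the leaf values. The new $\mathcal S$ consists of the configurations whose leaves all lie in the old $\mathcal S$, with arbitrary pivots, so the value is uniform on it. The new $\mathcal G$ requires all leaves to lie in the old $\mathcal G$ and the pivots to lie in the set of Lemma 2(b). A union bound gives the stated error.

Put $W=M_0M^{-1}$. The matrix $\mathbb 1-W^{-1}=(M_0-M)M_0^{-1}$ has rank at most one, so it equals $v\lambda^T$ for some vectors $v,\lambda$. Given offsets $\gamma_0,\gamma_1$, assign $(W\gamma_0,\gamma_1)$ to the rightmost leaf. To the leaf $\sigma$ controlled by $s_\nu$, assign
$$\gamma^\sigma_0(s)=B^{h(\nu)-1}s\,Wv,\qquad\gamma^\sigma_1(s)=B^{h(\nu)-1}s\,v .$$
Let $J_\sigma$ be the resulting linear function at leaf $\sigma$, and take $N_\sigma\in[0,q)$ to represent $\lambda^TJ_\sigma$. Form the system of the previous subsection. Lemmas 1 and 2(a) provide readers with fixed layouts and the stated depth.

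Define $I=\sum_\sigma J_\sigma$ and $J=I-U(\hat s)v$, which is linear in the record digits. Let $\omega\in\mathcal G$ and $\omega'$ have the same record in branches $0$ and $1$, with values $x$ and $x'$. If $\omega$ has pivots $s$, then $\omega'$ has pivots $\hat s$. Condition 2 at each leaf gives $\omega'\in\mathcal S$, and summing (A2) over the leaves gives
$$W\big(Mx+\gamma_0(r)+U(s)v\big)=I=x'+\gamma_1(r')+U(\hat s)v .$$
The second equality says that $x'+\gamma_1(r')=J$. By (A1), $U(\hat s)=U(s)+\lambda^TI$ in $\mathbb F_q$. The first equality therefore yields
$$Mx+\gamma_0(r)=W^{-1}I-U(s)v=I-\big(\lambda^TI+U(s)\big)v=J .$$
This proves (A2). ∎

### 4. Proof of Theorem 1

Suppose for now that $R\ge10$ is an integer with $k\le2^R$ and $q\le B^{R/2}$.

*The block.* Start from Lemma 3 with $H=2^{6R}$ and $\ell=2R$, which is allowed because $B\ge16$. Lemma 4 with height $2R$ gives a block carrying every nonzero scalar. Its $k$-fold product carries every invertible diagonal matrix. Applying Lemma 4 again, with height $R$, gives a block carrying every invertible matrix that differs from an invertible diagonal one by rank at most one. This block has $2^{O(R)}$ digits, depth $O(R+\log w)$, and error
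$$\varepsilon\le2^R\Big[k\,2^{2R}\big(2^{1-6R}+B^{-3R/2}\big)+B^{-R/2}\Big]\le3\cdot2^{-2R}+2^{-R}\le2^{1-R}.$$

Identify $x\in\mathbb F$, a polynomial of degree below $k$, with $(x(1),\dots,x(k))\in\mathbb F_q^k$. For $a=a_1t+a_0$, the field product $ax$ is the polynomial
$$a(t)x(t)-a_1x_{k-1}P(t),$$
where $x_{k-1}$ is the coefficient of $t^{k-1}$. Multiplication by $a$ is thus an invertible matrix $M$ that differs from the invertible matrix $\mathrm{diag}(a(1),\dots,a(k))$ by rank at most one. Our block carries $M$.

*The state.* Fix $r=0$ and zero offsets, and write $\mathrm{Rec}_\beta$ for $\mathrm{Rec}_{\beta,0}$. Join the readers of all record digits in $O(R)$ more layers, discarding their probes. Let $E(\beta,\omega)$ be the string on the leaves of this tree. It does not depend on $a$.

Before any qubit is traced out, the tree acts as
$$|E(\beta,\omega)\rangle\longmapsto|\beta\rangle\,|F(\mathrm{Rec}_\beta(\omega))\rangle \tag{A3}$$
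for a function $F$ common to both branches. The output of $F$ contains every record digit, so $F$ is injective, and hence so is $E$. Let $Z$ count the $\omega\in\mathcal S$ with nonzero value, and define
$$|\psi_j\rangle=\frac1{\sqrt{2Z}}\sum_{\beta\in\{0,1\}}\ \sum_{\omega\in\mathcal S}\chi_j(\mathrm{val}(\omega))\,|E(\beta,\omega)\rangle .$$
We take $\Psi=\bigotimes_{j<m}\psi_j$, padded with zeros.

To prepare $\psi_j$, create the uniform superposition over $\mathcal S$, which is a product of intervals. Project onto nonzero values, repeating if necessary, and imprint the phases with Shor's algorithm [26]. Finally, append $\beta$ in the state $|+\rangle$ and make the copies with CNOT gates.

*The output.* For each $\omega$, put $\omega'=\mathrm{Rec}_1^{-1}(\mathrm{Rec}_0(\omega))$. By (A3), the reduced state $\tau$ of the branch qubit satisfies
$$2\langle1|\tau|0\rangle=\frac1Z\sum_{\omega\in\mathcal S:\ \omega'\in\mathcal S}\chi_j(\mathrm{val}(\omega'))\,\overline{\chi_j(\mathrm{val}(\omega))}.$$
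By (A2), each $\omega\in\mathcal G$ with nonzero value contributes $\chi_j(a)$ to the sum. Since $Z\ge|\mathcal S|/2$, the other configurations with nonzero value number at most $2\varepsilon Z$, and each contributes a term of modulus at most one. Therefore
$$\big|2\langle1|\tau|0\rangle-\chi_j(a)\big|\le4\varepsilon\le2^{3-R}<0.01 .$$
A further $\lceil\log m\rceil$ layers forward the branch qubit of the chosen $\psi_j$. The last gate rotates it so that the measured observable is $\cos\varphi\,X+\sin\varphi\,Y$, whose expectation is $\mathrm{Re}\big(2e^{-i\varphi}\langle1|\tau|0\rangle\big)$.

*The parameters.* The total depth is at most $C(R+\log w)$ for an absolute constant $C$. Choose $R=\lfloor L/(2C)\rfloor$. Since $w_0\le w\le L$, a large enough $w_0$ ensures that $R\ge10$ and that the depth is at most $L$. Since $n\le4^L$, a small enough $c$ ensures that $n^c\le2^R$ and $n^{cw}\le B^{R/2}$. There are fewer than $n$ gates. Apart from the final rotation, each is an explicit permutation of $4^w\le n^2$ strings, so $\boldsymbol\theta$ is computable in time $n^{O(1)}$. ∎

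## Appendix B: Proofs of Results 2 and 3

### 1. From a surrogate to the table

*Proof of Result 2.* Store $\log_g(t-i)$ for $1\le i\le k$. Since Theorem 1 covers nonzero constants, it remains to treat the polynomials $a$ allowed there. We use the bitwise reconstruction of Ref. [16].

Let $\alpha_j=2^j\log_g(a)/(q^k-1)\in\mathbb R/\mathbb Z$. Suppose we know $\eta\in[0,1)$ within distance $\Delta\le1/4$ of $\alpha_{j+1}$. Then $\alpha_j$ is within $\Delta/2$ of either $\eta/2$ or $\eta/2+1/2$. At $\varphi=\pi\eta$, the landscape value in Theorem 1 is above $0.69$ in the first case and below $-0.69$ in the second. The sign of an estimate with error $1/2$ distinguishes the two cases.

One of $0$ and $1/2$ is within $1/4$ of $\alpha_m$. Starting from it, $m$ steps determine $\alpha_0$ to within $2^{-m-2}$, and rounding gives $\log_ga$. We try both starting values and check the answers by exponentiation.

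The error-free runs from correct starting values involve at most $mq^2$ parameter settings in total. Take a majority vote over $O(\log(mq^2))$ independent circuits drawn from the surrogate. By Hoeffding's inequality and a union bound, some fixed choice of these circuits gives the right sign at all of those settings. The resulting deterministic circuit has size $n^{O(1)}T$. ∎

### 2. From the table to lower bounds

*Proof of Result 3.* Set $b=\lfloor cw\log n\rfloor$. For large $n$, every field with $b$-bit characteristic and degree $2\le k\le b^3$ satisfies the hypotheses of Theorem 1.

For part (b), take the field from Assumption 2. Result 2 gives $n^{O(1)}T\ge q^\delta\ge2^{\delta(b-1)}$, as claimed.

For part (a), let $k=\lfloor\zeta\sqrt{b/\log b}\rfloor$ for a small constant $\zeta>0$, and take the field from Assumption 1. We compute an arbitrary logarithm by the splitting step of index calculus [27]. Given $x\ne0$ and a uniformly random exponent $e$, the element $xg^e$ is a uniformly random nonzero polynomial of degree below $k$. It is a constant times $k-1$ distinct monic linear factors with probability
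$$\frac{(q-1)\binom q{k-1}}{q^k-1}\ge\frac1{2\,k!}.$$
The factors can be found in randomized polynomial time [28], and the table then gives $\log_gx$.

After $O(m\cdot k!)$ trials, the failure probability for each $x$ is below $2^{-m}$. We can therefore fix the randomness so that every $x$ succeeds. This gives a circuit of size $k!\,n^{O(1)}T$ for all logarithms in $\mathbb F$.

For large $b$ we have
$$(kb)^{1/3}(\log kb)^{2/3}\ge(\zeta/2)^{1/3}\sqrt{b\log b},\qquad\log k!\le\zeta\sqrt{b\log b}.$$
Choose $\zeta$ so that $\delta(\zeta/2)^{1/3}\ge2\zeta$. Assumption 1 then implies $\log T\ge\zeta\sqrt{b\log b}-O(\log n)$. Substituting $b=\Theta(w\log n)$ proves part (a). ∎
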